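\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\medskip\noindent{\it Proof. }}{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sat}{\operatorname{satv}_l}
\newcommand{\Bh}{\widehat{\mathsf B}}

\begin{document}
\title{\huge A Single Lyapunov Function for Output Feedback Stabilization
of MIMO Invertible Nonlinear Systems with Output-Dependent Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Wang and Kellett on
semiglobal stabilization of multi-input multi-output invertible nonlinear
systems by extended low-power high-gain observers. The hypotheses on the
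plant are theirs: a strong and locally exponential minimum-phase property,
bounded output-dependent multipliers, and a high-frequency gain matrix at
relative distance less than one from a constant matrix. One Lyapunov
function, logarithmic in the estimation error, yields boundedness and
exponential convergence together. The observer coefficients are required to
meet a small-gain condition, which the original proof needs but the original
statement omits. We show that this condition can always be met, and that the
theorem is false without it.
\end{abstract}

\section{Introduction}

Semiglobal stabilization by output feedback commonly rests on three
ingredients: a state feedback, a high-gain observer, and a saturation that
shields the plant while the observer peaks \cite{EK,TP94,TP95}.

For single-input single-output systems in normal form, Freidovich and Khalil
\cite{FK} used an extended observer, which also estimates the term that the
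state feedback has to cancel. Wang, Isidori and Su \cite{WIS} carried this
design over to multi-input multi-output (MIMO) systems with a vector
relative degree and an uncertain high-frequency gain matrix.

Invertible MIMO systems need not have a vector relative degree, and their
channels are then coupled through so-called multipliers \cite{Isidori}.
Constant multipliers are treated in \cite{WIS2,WK19}, and certain
state-dependent ones, with trivial zero dynamics, in \cite{Wu}. Wang and
Kellett \cite{WK} allowed output-dependent multipliers together with
nontrivial zero dynamics. Their controller uses one extended observer per
channel, in the low-power form of Astolfi and Marconi \cite{AM}.

The proof of their main result \cite[Theorem 1]{WK} has several stages. An
implicit equation for the control is solved by Hadamard's theorem, and the
high-gain parameters are built by a recursion. The trajectory is then
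followed through the peaking interval, out of saturation, and across an
annulus. The final step, from a small neighborhood to the origin itself, is
referred to the literature.

This note replaces those stages by one differential inequality. A
contraction estimate bounds the gap between the actual and the ideal control
by the smaller of a constant and a multiple of the estimation error, whether
or not the saturation is active. The squared gap is therefore at most a
multiple of $V/(1+V)$, where $V$ is a quadratic form in the error. This is
the quantity that $\ln(1+V)$ dissipates. Adding a small multiple of
$\ln(1+V)$ to a locally quadratic Lyapunov function of the ideal loop gives
a strict Lyapunov function for the whole system, with a compact sublevel set
that contains the prescribed initial conditions. Under the plant hypotheses
of \cite{WK}, it gives exponential stability as well. The idea of taking the
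logarithm of an observer's Lyapunov function is due to Teel and Praly
\cite{TP94,TP95}. The error scaling, the form $V$ and the use of the bounded
real lemma are taken from \cite{WK}.

One point in the statement has to be corrected. In \cite{WK} the observer
coefficients are only asked to make certain matrices Hurwitz. With arbitrary
such coefficients the theorem is false, as Section~\ref{sec:example} shows.
We prove it for all coefficients that also satisfy the small-gain condition
(\ref{eq:gain}), on which the original proof relies, and we construct such
coefficients from the chain lengths alone. Thus the class of plants is not
reduced.

{\bf Notations:} $|\cdot|$ is the Euclidean norm or the induced matrix norm,
and $\col$ stacks its arguments. $A_d$ is the $d\times d$ upper shift matrix
and $B_d=\col(0,\ldots,0,1)\in\R^d$. For a transfer function $T$,
$\|T\|_\infty$ is the supremum of $|T|$ on the imaginary axis. The symbol
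$\sat$ stands for any bounded $C^1$ map $\R^m\to\R^m$ with $\sat(s)=s$ for
$|s|\le l$ and $|\nabla\sat|\le1$ everywhere; the componentwise saturation
of \cite{WK} is one such map. Superscripts on $\eta$, $\gamma$, $M$ and
$\delta$ are labels, not powers.

\section{Preliminaries}

The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_0&=f_0(x_0,\xi,u),\\
\dot\xi_k&=A_{r_k}\xi_k+B_{r_k}[a_k(x)+b_k(x)u]\\
&\quad+\textstyle\sum_{j<k}M_k^j(y)[a_j(x)+b_j(x)u],\\
y_k&=\xi_{k,1},\qquad 1\le k\le m,
\end{aligned}
\end{equation}
with $\xi_k\in\R^{r_k}$, $r_1\le\cdots\le r_m$,
$\xi=\col(\xi_1,\ldots,\xi_m)\in\R^{\mathbf r}$, $x=\col(x_0,\xi)\in\R^n$
and $u,y\in\R^m$. The multiplier vectors are
\[
M_k^j(y)=\col\big(0,\ldots,0,\delta^j_{k,r_j+1}(y),\ldots,
\delta^j_{k,r_k}(y),0\big)\in\R^{r_k}.
\]
All maps are smooth. The vector $a=\col(a_1,\ldots,a_m)$ vanishes at $0$,
and the matrix $b(x)$ with rows $b_k(x)$ is invertible for every $x$. We
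abbreviate (\ref{eq:plant}) as $\dot x=f(x,u)$.

\begin{assumption}\label{as:mp}
There are a positive definite, radially unbounded $C^1$ function $V_0$ and
$\beta_1,\beta_2\in\mathcal K_\infty$ such that
\[
\nabla V_0(x_0)f_0(x_0,\xi,u)\le-\beta_1(|x_0|)+\beta_2(|\xi|)
\]
for all $(x,u)$. Moreover, $x_0=0$ is a locally exponentially stable
equilibrium of $\dot x_0=f_0(x_0,0,u)$, uniformly in $u$.
\end{assumption}

\begin{assumption}\label{as:mult}
The functions $\delta^j_{k,i}$ are bounded on $\R^m$.
\end{assumption}

Fix $K=\operatorname{blkdiag}(K_1,\ldots,K_m)$ with each
$A_{r_k}-B_{r_k}K_k$ Hurwitz. The ideal feedback and the ideal closed-loop
vector field are
\[
u^*(x)=-b(x)^{-1}[a(x)+K\xi],\qquad f^*(x)=f(x,u^*(x)).
\]
Along $f^*$ we have
\[
\dot\xi_k=(A_{r_k}-B_{r_k}K_k)\xi_k-\textstyle\sum_{j<k}M^j_k(y)K_j\xi_j .
\]
The two assumptions are needed only for the following facts.

First, this cascade of Hurwitz systems has bounded couplings, so it is
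globally exponentially stable. As the $x_0$-subsystem is input-to-state
stable, the origin of $\dot x=f^*(x)$ is globally asymptotically stable. By
the converse Lyapunov theorem \cite[Theorem 4.17]{Khalil}, there is a
positive definite, radially unbounded $C^1$ function $V_x$ with
\begin{equation}\label{eq:Vx}
\nabla V_x(x)f^*(x)<0\qquad\text{for }x\ne0 .
\end{equation}
We fix any such function, for instance the one in \cite{WK}, and write
$\Omega_c=\{x:V_x(x)\le c\}$.

Second, the Jacobian $\mathcal A=\nabla f^*(0)$ is Hurwitz. Indeed,
$u^*(0)=0$ and $f_0(0,0,u)\equiv0$, so $\mathcal A$ is block triangular with
diagonal blocks $A_{r_k}-B_{r_k}K_k$ and $\partial_{x_0}f_0(0,0,0)$. The
last block is the Jacobian of $f_0(\cdot,0,0)$ at an exponentially stable
equilibrium, and such a Jacobian is always Hurwitz
\cite[Corollary 4.3]{Khalil}.

\section{Observer and Control Design}\label{sec:design}

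Let $\mathcal C\subset\R^{n+2\mathbf r}$ be any compact set of initial
values for the plant state $x$ and the observer state $\eta$. As in
\cite{WK}, take $c>0$ such that $x\in\Omega_c$ whenever
$(x,\eta)\in\mathcal C$.

\begin{assumption}\label{as:b}
There are a constant invertible matrix $\Bh$ and a number $\mu_0\in(0,1)$
such that $\Delta_b(x):=(b(x)-\Bh)\Bh^{-1}$ satisfies
$|\Delta_b(x)|\le\mu_0$ on $\Omega_{c+1}$.
\end{assumption}

The perturbation to be estimated is $\sigma=a(x)+(b(x)-\Bh)u$. Written entry
by entry, the observers of \cite{WK} are
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot\eta^1_{k,i}&=\eta^2_{k,i}+w_{k,i}
 +\ell_k\gamma^1_{k,i}(\eta^2_{k,i-1}-\eta^1_{k,i}),\\
\dot\eta^2_{k,i}&=\eta^2_{k,i+1}+w_{k,i+1}
 +\ell_k^2\gamma^2_{k,i}(\eta^2_{k,i-1}-\eta^1_{k,i}),
\end{aligned}
\end{equation}
for $1\le k\le m$ and $1\le i\le r_k$. Here $\eta^2_{k,0}=y_k$,
$\eta^2_{k,r_k+1}=w_{k,r_k+1}=0$, and, with $\Bh_k$ the $k$-th row of $\Bh$,
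\[
w_k=B_{r_k}\Bh_ku+\textstyle\sum_{j<k}M_k^j(y)(\hat\sigma_j+\Bh_ju)
\in\R^{r_k}.
\]
The estimates are $\hat\xi_{k,i}=\eta^1_{k,i}$ and
$\hat\sigma_k=\eta^2_{k,r_k}$. The control is
\begin{equation}\label{eq:u}
u=-\Bh^{-1}\sat(\hat\sigma+K\hat\xi),
\end{equation}
where
\begin{equation}\label{eq:l}
l\ge1+\max_{x\in\Omega_{c+1}}\frac{|a(x)+K\xi|}{1-\mu_0}.
\end{equation}

To specify the coefficients $\gamma$, consider for each $k$ the linear
system
\begin{equation}\label{eq:model}
\begin{aligned}
\dot p_i&=q_i-\gamma^1_{k,i}(p_i-q_{i-1}),\\
\dot q_i&=q_{i+1}-\gamma^2_{k,i}(p_i-q_{i-1}),\qquad1\le i\le r_k,
\end{aligned}
\end{equation}
with $q_0=0$, input $q_{r_k+1}$ and output
$\gamma^2_{k,r_k}(p_{r_k}-q_{r_k-1})$. Let $(F_k,B_{2r_k},H_k)$ be its
matrices for the state $\col(p_1,q_1,\ldots,p_{r_k},q_{r_k})$, and let
$T_k(s)=H_k(sI-F_k)^{-1}B_{2r_k}$. The matrix $F_k$ is the same as in
\cite{WK}. We require that
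\begin{equation}\label{eq:gain}
F_k\text{ is Hurwitz and }\mu_0\|T_k\|_\infty<1,\qquad1\le k\le m.
\end{equation}
The next lemma, proved in the Appendix, shows that this is always possible.

\begin{lemma}\label{lem:gain}
Fix $k$ and omit it from the notation. For positive coefficients, set
$\pi_0=\mathcal P_0=1$ and
\[
\pi_i=\gamma_i^2\pi_{i-1},\qquad
\mathcal P_i(s)=s(s+\gamma^1_i)\mathcal P_{i-1}(s)+\pi_i .
\]
Then $\det(sI-F)=\mathcal P_r(s)$ and $T=\pi_r/\mathcal P_r$. There are
positive coefficients, depending only on $r$, for which all zeros of
$\mathcal P_r$ are real and negative. They satisfy (\ref{eq:gain}) for every
$\mu_0<1$.
\end{lemma}

\begin{remark}
The bounded real lemma is applied in \cite[Appendix A]{WK} as though
$\|T_k\|_\infty=1$ for every Hurwitz $F_k$, whereas in general only
$T_k(0)=1$. Condition (\ref{eq:gain}) is what that step needs. The earlier
preprint \cite[Lemma 3]{WK19} asserts only that suitable coefficients exist.
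A condition of this kind, and the choice of real poles to meet it, are known
for the standard extended observer \cite{FK,WIS}.
\end{remark}

Finally, with $N=1+\max_kr_k$ and one parameter $\kappa\ge2$, put
\begin{equation}\label{eq:ell}
\ell_k=\kappa^{N^{m-k}},\qquad 1\le k\le m.
\end{equation}
Then $\ell_k\ge\kappa$, and $\ell_j\ge\ell_k^N\ge\kappa\,\ell_k^{r_k}$ for
$j<k$.

\section{Stability Analysis}

Throughout this section, Assumptions \ref{as:mp}--\ref{as:b} hold and a dot
denotes differentiation along the closed-loop vector field. All estimates
are made at points $(x,\eta)$ with $x\in\Omega_{c+1}$ and $\eta$ arbitrary.
Both $g\lesssim h$ and $g=O(h)$ mean $|g|\le Ch$, with $C$ independent of
the point and of $\kappa$. Because of the saturation, $u=O(1)$ and
$\sigma=O(1)$.

\subsection{Change of Coordinates}

Set $\xi_{k,r_k+1}:=\sigma_k$ and define, for $1\le i\le r_k$,
\begin{equation}\label{eq:z}
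\begin{aligned}
p_{k,i}&=\ell_k^{\,r_k-i+2}(\xi_{k,i}-\eta^1_{k,i}),\\
q_{k,i}&=\ell_k^{\,r_k-i+1}(\xi_{k,i+1}-\eta^2_{k,i}).
\end{aligned}
\end{equation}
Let $z_k=\col(p_{k,1},q_{k,1},\ldots,p_{k,r_k},q_{k,r_k})$ and
$z=\col(z_1,\ldots,z_m)$. By (\ref{eq:u}), $z$ is an explicit $C^1$ function
of $(x,\eta)$. The proof never inverts it. Every exponent in (\ref{eq:z}) is
at least one, so
\begin{equation}\label{eq:e}
|\xi-\hat\xi|+|\sigma-\hat\sigma|\lesssim
e:=\sum_{k=1}^m\frac{|z_k|}{\ell_k}\lesssim\frac{|z|}{\kappa}.
\end{equation}

\begin{lemma}\label{lem:u}
$|u-u^*(x)|\lesssim\min\{1,e\}$.
\end{lemma}

\begin{pf}
Put $v=-\Bh u$ and $v^*=-\Bh u^*(x)$, so that
\[
\sigma=a-\Delta_bv,\qquad v^*=a+K\xi-\Delta_bv^*.
\]
The second identity and (\ref{eq:l}) give $|v^*|\le l$, hence
$v^*=\sat(v^*)$. Since $\sat$ is $1$-Lipschitz,
\begin{align*}
|v-v^*|&\le|\hat\sigma+K\hat\xi-v^*|\\
&=|(\hat\sigma-\sigma)+K(\hat\xi-\xi)-\Delta_b(v-v^*)|.
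\end{align*}
Thus $(1-\mu_0)|v-v^*|\lesssim e$. Also, $v$ and $v^*$ are bounded.
\end{pf}

Let $\mathbf F$, $\mathbf G$ and $\mathbf H$ be block diagonal with blocks
$F_k$, $B_{2r_k}$ and $H_k$, respectively. The matrix
$\Delta=\Delta_b(x)\nabla\sat(\hat\sigma+K\hat\xi)$ satisfies
$|\Delta|\le\mu_0$.

\begin{lemma}\label{lem:dyn}
We have $\dot x=O(|x|+|z|/\kappa)$ and
\begin{equation}\label{eq:dz}
\col\Big(\frac{\dot z_1}{\ell_1},\ldots,\frac{\dot z_m}{\ell_m}\Big)
=(\mathbf F-\mathbf G\Delta\mathbf H)z+O\Big(|x|+\frac{|z|}{\kappa}\Big).
\end{equation}
\end{lemma}

\begin{pf}
The first claim follows from $\dot x=f^*(x)+O(|u-u^*|)$,
Lemma~\ref{lem:u} and (\ref{eq:e}).

The plant equations read $\dot\xi_{k,i}=\xi_{k,i+1}+w_{k,i}+d_{k,i}$, where
$d_k=\sum_{j<k}M^j_k(y)(\sigma_j-\hat\sigma_j)$. With $q_{k,0}=0$, the
innovations in (\ref{eq:obs}) are
\[
\eta^2_{k,i-1}-\eta^1_{k,i}=\ell_k^{-(r_k-i+2)}(p_{k,i}-q_{k,i-1}).
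\]
Subtracting (\ref{eq:obs}) from the plant equations therefore gives
\begin{equation}\label{eq:dzk}
\ell_k^{-1}\dot z_k=F_kz_k+B_{2r_k}\dot\sigma_k+\rho_k .
\end{equation}
The entry of $\rho_k$ in row $p_{k,i}$, and in row $q_{k,i-1}$ if $i\ge2$,
is $\ell_k^{r_k-i+1}d_{k,i}$, and its last entry is zero. Since
$\sigma_j-\hat\sigma_j=q_{j,r_j}/\ell_j$, the choice (\ref{eq:ell}) yields
\[
|\rho_k|\lesssim\ell_k^{r_k}\sum_{j<k}\frac{|z_j|}{\ell_j}
\lesssim\frac{|z|}{\kappa}.
\]

It remains to compute $\dot\sigma$. The last equation of each observer says
that $\dot{\hat\sigma}=\mathbf Hz$. The $p$-rows of (\ref{eq:dzk}) do not
contain $\dot\sigma_k$, so $\dot p_{k,i}=O(\ell_k|z|)$. The exponent in the
definition of $p_{k,i}$ is at least two, so
$\dot{\hat\xi}=\dot\xi+O(|z|/\kappa)$. Differentiating
$\sigma=a(x)-\Delta_b(x)\sat(\hat\sigma+K\hat\xi)$, we obtain
\begin{align*}
\dot\sigma&=-\Delta(\dot{\hat\sigma}+K\dot{\hat\xi})+O(|\dot x|)\\
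&=-\Delta\mathbf Hz+O(|x|+|z|/\kappa).
\end{align*}
Substitution into (\ref{eq:dzk}) gives (\ref{eq:dz}).
\end{pf}

\subsection{Stability Analysis of the Estimation Error Dynamics}

We use the bounded real lemma \cite[Theorem 3.1]{Isidori} in the following
form. If $F$ is Hurwitz, $\mu>0$ and $\mu\|H(sI-F)^{-1}B\|_\infty<1$, then
there are $P=P^\top>0$ and $\lambda>0$ such that, for all $\zeta$ and
$\omega$,
\[
2\zeta^\top P(F\zeta+B\omega)\le
-\lambda|\zeta|^2+|\omega|^2-\mu^2|H\zeta|^2 .
\]
Assume (\ref{eq:gain}), and apply this to each $(F_k,B_{2r_k},H_k)$ with
$\mu=\mu_0$ to get matrices $P_k$ and a common $\lambda$. Add the $m$
inequalities with $\zeta=z_k$ and $\omega$ the $k$-th entry of
$-\Delta\mathbf Hz$. As $|\Delta\mathbf Hz|\le\mu_0|\mathbf Hz|$, the matrix
$\mathbf P=\operatorname{blkdiag}(P_1,\ldots,P_m)$ satisfies
\begin{equation}\label{eq:lmi}
2z^\top\mathbf P(\mathbf F-\mathbf G\Delta\mathbf H)z\le-\lambda|z|^2 .
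\end{equation}
Define
\[
V=\sum_{k=1}^m\ell_k^{-1}z_k^\top P_kz_k,
\quad\text{so that}\quad e^2\lesssim V\lesssim|z|^2/\kappa .
\]

\begin{proposition}\label{prop:V}
Under (\ref{eq:gain}), there are $c_1,c_2>0$, independent of $\kappa$, such
that for all sufficiently large $\kappa$,
\[
\dot V\le-c_1\kappa V+c_2|x|^2 .
\]
\end{proposition}

\begin{pf}
By (\ref{eq:dz}), (\ref{eq:lmi}) and Young's inequality,
\begin{align*}
\dot V&\le-\lambda|z|^2+O(|z||x|+|z|^2/\kappa)\\
&\le-\tfrac\lambda2|z|^2+O(|x|^2)
\end{align*}
for large $\kappa$. Now use $\kappa V\lesssim|z|^2$.
\end{pf}

\subsection{Stability Analysis of the Closed-Loop System}

We first make the Lyapunov function of the ideal loop quadratic near the
origin. Let $S=S^\top>0$ solve $S\mathcal A+\mathcal A^\top S=-2I$.

\begin{lemma}\label{lem:W}
For a sufficiently small $\theta>0$, independent of $\kappa$, the function
$W=V_x^2+\theta x^\top Sx$ satisfies $W\lesssim|x|^2$,
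$W\le V_x^2+\frac12$ and
\[
\dot W\le-\tfrac\theta2|x|^2+O(|u-u^*|^2).
\]
\end{lemma}

\begin{pf}
We have $2x^\top Sf^*(x)\le-|x|^2$ on an open ball around the origin. By
(\ref{eq:Vx}), $\nabla(V_x^2)f^*$ is nonpositive everywhere, and is bounded
above by a negative constant on the compact part of $\Omega_{c+1}$ outside
that ball. Hence, for small $\theta$, both $\nabla Wf^*\le-\theta|x|^2$ and
$\theta x^\top Sx\le\frac12$ hold on $\Omega_{c+1}$. Since $V_x$ is $C^1$
and vanishes at $0$, we have $V_x\lesssim|x|$. It follows that
$W\lesssim|x|^2$ and $|\nabla W|\lesssim|x|$. Therefore
$\dot W\le-\theta|x|^2+O(|x||u-u^*|)$, and Young's inequality gives the
claim.
\end{pf}

\begin{theorem}\label{thm:main}
Let $\mathcal C\subset\R^{n+2\mathbf r}$ be compact, let $c$ be chosen as in
Section~\ref{sec:design}, and let Assumptions \ref{as:mp}--\ref{as:b} hold.
Consider the plant (\ref{eq:plant}) with the observers (\ref{eq:obs}) and
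the controller (\ref{eq:u})--(\ref{eq:l}), where the coefficients satisfy
(\ref{eq:gain}), as those of Lemma~\ref{lem:gain} do. Then there are
$\ell_1,\ldots,\ell_m>1$ such that every trajectory starting in $\mathcal C$
is bounded and has $\lim_{t\to\infty}|x(t)|=0$. In fact, for the gains
(\ref{eq:ell}) with any sufficiently large $\kappa$, the origin of the
closed loop is exponentially stable and its region of attraction contains
$\mathcal C$.
\end{theorem}

\begin{pf}
Consider the function
\[
U=W(x)+\kappa^{-1/2}\ln(1+V).
\]
By Lemma~\ref{lem:u}, $|u-u^*|^2\lesssim\min\{1,V\}\le2V/(1+V)$. So
Lemma~\ref{lem:W} and Proposition~\ref{prop:V} give, with $c_3$ independent
of $\kappa$,
\begin{align}
\dot U&\le-\Big(\frac\theta2-\frac{c_2}{\sqrt\kappa}\Big)|x|^2
-(c_1\sqrt\kappa-c_3)\frac{V}{1+V}\notag\\
&\le-\frac\theta4|x|^2-\frac{V}{1+V}\label{eq:dU}
\end{align}
for all large $\kappa$, at every point with $x\in\Omega_{c+1}$.

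On $\mathcal C$ we have $|z|\lesssim\ell_1^N$, which is a fixed power of
$\kappa$. Hence $U\le c^2+\frac12+O(\kappa^{-1/2}\ln\kappa)$ on
$\mathcal C$. Fix $\kappa$ so large that (\ref{eq:dU}) holds and
\[
\mathcal C\subset\mathcal S:=\{(x,\eta):U\le c^2+1\}.
\]
On $\mathcal S$ we have $V_x^2\le c^2+1<(c+1)^2$, so (\ref{eq:dU}) holds on
a neighborhood of $\mathcal S$. Also $x$, $z$ and $\sigma$ are bounded on
$\mathcal S$, and hence so is $\eta$. Thus $\mathcal S$ is compact and
forward invariant. Since $W\lesssim|x|^2$ and $V$ is bounded on
$\mathcal S$, (\ref{eq:dU}) gives $\dot U\le-\nu U$ there for some $\nu>0$.
As $U\ge\theta x^\top Sx$, the first assertion follows.

For the second, note that $|\sigma|\lesssim|x|+|u|$. We have
$|u|\lesssim|\eta|$ by (\ref{eq:u}), and $|u|\lesssim|x|+|z|$ by
Lemma~\ref{lem:u}. By (\ref{eq:z}), with $\kappa$ now fixed, each of
$|x|+|z|$ and $|x|+|\eta|$ is at most a constant times the other. So on
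$\mathcal S$, which is a neighborhood of the origin, $U$ lies between two
positive multiples of $|x|^2+|\eta|^2$. Together with $\dot U\le-\nu U$,
this proves the second assertion.
\end{pf}

\begin{remark}
Condition (\ref{eq:gain}) was used only to obtain (\ref{eq:lmi}), which is
the conclusion of \cite[Lemma 3]{WK}. The proof therefore covers all
coefficients for which that conclusion is true.
\end{remark}

\begin{remark}
The gains (\ref{eq:ell}) were chosen for brevity, and the smaller exponents
of \cite{WK} work too. Take $\ell_m=\kappa$ and
$\ell_j=g\,\ell_{j+1}^{\,r_{j+1}-r_j+1}$ with $g\ge1$, so that
$\ell_j\ge g\,\ell_k^{\,r_k-r_j+1}$ for $j<k$. The first $r_j-1$ entries of
$M_k^j$ vanish, whence $|\rho_k|\lesssim|z|/g$. Replace $1/\kappa$ by
$1/\kappa+1/g$ in (\ref{eq:dz}), fix $g$ large, and then take $\kappa$
large. The rest of the proof is unchanged.
\end{remark}

\section{An Illustrative Example}\label{sec:example}

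This section shows that the second half of (\ref{eq:gain}) cannot be
omitted. The mechanism is known for the standard extended observer
\cite{CHZ}. Take $m=1$, drop the channel index, and consider
\[
\dot\xi_1=\xi_2,\qquad\dot\xi_2=\tfrac32u,\qquad y=\xi_1,
\]
with $\Bh=1$, $\mu_0=\frac12$ and any stabilizing $K$. Assumptions
\ref{as:mp}--\ref{as:b} hold. The coefficients
$(\gamma_1^1,\gamma_1^2,\gamma_2^1,\gamma_2^2)=(2,2,2,\frac12)$ give
$\mathcal P_2=(s+1)^4$, so Theorem~\ref{thm:main} applies to them.

Now take the coefficients $(1,2,1,\frac34)$. They give
$\mathcal P_2=Q_{3/2}$, where
\[
Q_\alpha(s)=s^4+2s^3+3s^2+2s+\alpha .
\]
The first column of the Routh array of $Q_\alpha$ is
$1,2,2,2-\alpha,\alpha$. Hence $Q_{3/2}$, and with it $F$, is Hurwitz, while
$Q_{9/4}$ has two zeros in the open right half-plane.

Near the origin the saturation is inactive and the closed loop is linear.
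There $(x,z)$ are linear coordinates, because
$\sigma-\hat\sigma=-\frac32\hat\sigma-\frac12K\hat\xi$. By
Lemma~\ref{lem:dyn}, which does not use (\ref{eq:gain}), the system matrix
in these coordinates, divided by $\ell=\kappa$, is
\[
\begin{pmatrix}O(1/\ell)&O(1/\ell)\\
O(1)&F-\frac12B_4H+O(1/\ell)\end{pmatrix}.
\]
As $\ell\to\infty$, its characteristic polynomial tends to
$s^2\mathcal P_2(1+\frac12T)=s^2Q_{9/4}$. So there is $\ell_*$ such that the
system has an eigenvalue with positive real part for all $\ell\ge\ell_*$.
Multiply each $\gamma_i^1$ by $\ell_*$ and each $\gamma_i^2$ by $\ell_*^2$.
This multiplies the zeros of $\mathcal P_2$ by $\ell_*$, so $F$ remains
Hurwitz. The new observer with gain $\ell$ is the old one with gain
$\ell\ell_*$. The origin is thus exponentially unstable for \emph{every}
$\ell>1$.

Suppose that, for such an $\ell$, a trajectory is bounded and $x(t)\to0$.
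Then $\dot\xi_2=\frac32u$ is uniformly continuous and $\xi_2$ converges, so
$u\to0$ by Barbalat's lemma. The observer is a linear system with inputs
$y,u$ and a matrix similar to $\ell F$, so $\eta\to0$. The trajectory
therefore ends up in the linear region, and there in the stable subspace,
which is a proper subspace. The closed-loop field is $C^1$ and globally
Lipschitz, so its flow maps are diffeomorphisms. The initial states of such
trajectories lie in the preimages of that subspace under the flow at integer
times, and these form a null set. Hence no $\ell>1$ achieves the conclusion
of Theorem~\ref{thm:main} on a set $\mathcal C$ with nonempty interior,
although $F$ is Hurwitz.

\section{Conclusions}

Under Assumptions \ref{as:mp}--\ref{as:b}, the controller of \cite{WK}
stabilizes (\ref{eq:plant}) semiglobally and exponentially, provided its
observer coefficients satisfy (\ref{eq:gain}) and its gains are suitably
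large. Coefficients with real negative observer poles always exist and
always qualify. The proof needs a contraction estimate for the control, a
dissipation inequality for the observers, and one logarithmic Lyapunov
function that joins the two.

\appendices
\section{Proof of Lemma \ref{lem:gain}}

Put $\epsilon_i=p_i-q_{i-1}$. After a Laplace transform with zero initial
state, (\ref{eq:model}) gives
\begin{gather*}
(s+\gamma^1_1)\epsilon_1=q_1,\qquad q_{i+1}=sq_i+\gamma^2_i\epsilon_i,\\
(s+\gamma^1_i)\epsilon_i=\gamma^2_{i-1}\epsilon_{i-1}\quad(i\ge2).
\end{gather*}
We claim that $\pi_{i-1}q_{i+1}=\mathcal P_i\epsilon_i$. For $i=1$ this is
immediate. If it holds for $i-1$, then
\[
\pi_{i-1}q_i=\mathcal P_{i-1}\gamma^2_{i-1}\epsilon_{i-1}
=(s+\gamma_i^1)\mathcal P_{i-1}\epsilon_i,
\]
and the formula for $q_{i+1}$ gives the claim for $i$. Taking $i=r$ shows
that $T=\gamma^2_r\epsilon_r/q_{r+1}=\pi_r/\mathcal P_r$. This function has
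$2r$ poles, so the monic polynomial $\mathcal P_r$ is the characteristic
polynomial of $F$. An equivalent recursion appears in \cite{AM}.

Next, suppose that all zeros of $\mathcal P_{i-1}$ are simple, real and
negative, which is vacuous for $i=1$. Choose $\gamma^1_i>0$ with
$\mathcal P_{i-1}(-\gamma^1_i)\ne0$. Then
$s(s+\gamma^1_i)\mathcal P_{i-1}$ has $2i$ simple real zeros, and so does
$\mathcal P_i$ if $\gamma^2_i>0$ is small. These zeros are negative, since
$\mathcal P_i>0$ on $[0,\infty)$. By induction,
$\mathcal P_r=\prod_{j=1}^{2r}(s+\lambda_j)$ with all $\lambda_j>0$. As
$\pi_r=\mathcal P_r(0)$, we get $T=\prod_j\lambda_j/(s+\lambda_j)$, and so
$\|T\|_\infty=1$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{EK} F. Esfandiari and H. K. Khalil, ``Output feedback stabilization
of fully linearizable systems,'' \emph{Int. J. Control}, vol.~56,
pp.~1007--1037, 1992.

\bibitem{TP94} A. Teel and L. Praly, ``Global stabilizability and
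observability imply semi-global stabilizability by output feedback,''
\emph{Syst. Control Lett.}, vol.~22, pp.~313--325, 1994.

\bibitem{TP95} A. Teel and L. Praly, ``Tools for semiglobal stabilization by
partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~33,
no.~5, pp.~1443--1488, 1995.

\bibitem{FK} L. B. Freidovich and H. K. Khalil, ``Performance recovery of
feedback-linearization-based designs,'' \emph{IEEE Trans. Autom. Control},
vol.~53, no.~10, pp.~2324--2334, 2008.

\bibitem{WIS} L. Wang, A. Isidori, and H. Su, ``Output feedback
stabilization of nonlinear MIMO systems having uncertain high-frequency gain
matrix,'' \emph{Syst. Control Lett.}, vol.~83, pp.~1--8, 2015.

\bibitem{Isidori} A. Isidori, \emph{Lectures in Feedback Design for
Multivariable Systems}. Springer, 2017.

\bibitem{WIS2} L. Wang, A. Isidori, and H. Su, ``Global stabilization of a
class of invertible MIMO nonlinear systems,'' \emph{IEEE Trans. Autom.
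Control}, vol.~60, no.~3, pp.~616--631, 2015.

\bibitem{WK19} L. Wang and C. M. Kellett, ``Robust output feedback
stabilization of multivariable invertible nonlinear systems: A feedback
linearization-based method,'' arXiv:1910.01903, 2019.

\bibitem{Wu} Y. Wu, A. Isidori, R. Lu, and H. K. Khalil, ``Performance
recovery of dynamic feedback-linearization methods for multivariable
nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~4,
pp.~1365--1380, 2020.

\bibitem{WK} L. Wang and C. M. Kellett, ``Robust output feedback
stabilization of MIMO invertible nonlinear systems with output-dependent
multipliers (extended version),'' arXiv:2007.15435, 2020. Journal version:
\emph{IEEE Trans. Autom. Control}, vol.~67, no.~6, pp.~2989--2996, 2022.
All comments in this note refer to the extended version.

\bibitem{AM} D. Astolfi and L. Marconi, ``A high-gain nonlinear observer
with limited gain power,'' \emph{IEEE Trans. Autom. Control}, vol.~60,
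no.~11, pp.~3059--3064, 2015.

\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice
Hall, 2002.

\bibitem{CHZ} S. Chen, Y. Huang, and Z. Zhao, ``The necessary and sufficient
condition for the uncertain control gain in active disturbance rejection
control,'' arXiv:2006.11731, 2020.

\end{thebibliography}

\end{document}
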